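# The Fairness Threshold for Linear Time Individually Fair $k$-means in Doubling Metrics Is $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Individually fair $k$-means asks for $k$ centers of small cost that serve every point within its fair radius. Cui, Feng, and Huang gave a linear time $(62,7)$-bicriteria approximation and asked how far the fairness violation can be reduced in linear time. Even in polynomial time, the smallest violation known for $k$-means is $3$. We determine the answer for doubling metrics. For every fixed $\varepsilon>0$, in any metric of fixed doubling dimension and in $\mathbb R^d$ for fixed $d$, we compute a $(1+\varepsilon,\,1+\sqrt2+\varepsilon)$-bicriteria approximation in $O(nk)+\mathrm{poly}(k)$ time. The algorithm opens at most $k$ centers, and its running time does not depend on the aspect ratio. The factor $1+\sqrt2$ is optimal. Under the Exponential Time Hypothesis, once the doubling dimension is a sufficiently large constant, no polynomial time algorithm combines a smaller violation with any constant cost ratio. Both results also hold for $k$-median.

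## Introduction

A clustering of small total cost may leave some points very far from every center. Individual fairness (Jung, Kannan, and Lutz 2020) excludes this by asking that each of the $n$ points have a center about as close as its $(n/k)$-th nearest neighbor. Meeting all these requests is NP-hard. Algorithms are therefore measured by a pair $(\beta,\lambda)$, where $\beta$ bounds the cost relative to the best fair solution and $\lambda$ bounds the violation of the radii.

Mahabadi and Vakilian (2020) obtained constant cost with violation $7$ by local search, and Negahbani and Chakrabarty (2021) improved the cost with violation $8$. Vakilian and Yalçıner (2022) reached violation $3$ through a reduction to matroid constraints. Bateni et al. (2024) gave a near-linear time $(O(1),6)$-approximation. Cui, Feng, and Huang (2026) removed the dependence on the aspect ratio, obtaining the pairs $(O(1),4)$ and $(62,7)$ in linear time. They proposed, as the next step, linear time algorithms whose violation is closer to the optimum. Three gaps stand in the way.

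1. **Anchor zones stop at $3$.** The best algorithms select disjoint fair balls and require a center in each. A point may be two radii from the middle of such a ball, and the center may be one radius further.
2. **Smaller violations are known only in other regimes.** The scheme of Abbasi et al. (2023) for norm objectives yields $(1+\varepsilon,1+\varepsilon)$ in time exponential in $k$. For $k$-median in doubling metrics, Dabas, Khuller, and Maiti (2026) report a $(1+\varepsilon,2+\varepsilon)$-approximation due to Wu, Feng, and Wang. We know that result only through this report, which gives no running time. By our Theorem 3, under the Exponential Time Hypothesis (ETH), such a guarantee cannot be achieved in polynomial time in every fixed doubling dimension.
3. **The optimum is unknown.** Violation $2$ is achievable if cost is ignored. Dabas, Khuller, and Maiti (2026) prove a threshold of $3$ for facility location in general metrics, but their clients cannot serve as centers.

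We close these gaps for doubling metrics. Our algorithm cuts the data into patches, solves the patches separately, and stitches the solutions together. The difficulty is that stitching must not add a single center, because the radii may leave no center that can be removed in exchange.

First, we sample the patch solutions from distributions that agree where patches overlap. Along the boundary we select anchors by a rule that is symmetric in the samples. By exchangeability, each anchor replaces at least one sampled center on average.

Second, we prevent one repair from forcing further repairs at smaller scales. Suppose that balls of radii $b\ge b'$ intersect. If $b\le\sqrt2\,b'$, the middle of the large ball serves the small one with violation $1+\sqrt2$. Otherwise, every point of the small ball serves the large one with violation $1+\sqrt2$.

Finally, we show that below $1+\sqrt2$ such repairs can propagate through arbitrarily many scales. This allows a small hardness gap to be amplified without increasing the dimension.

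Our contributions are as follows.

- We give a $(1+\varepsilon,1+\sqrt2+\varepsilon)$-bicriteria approximation in $O(nk)+\mathrm{poly}(k)$ time, for fixed dimension and arbitrary given radii (Theorem 2).
- We prove that under ETH, constant cost with violation below $1+\sqrt2$ requires time $\exp((\log n)^{\Omega(d)})$ in doubling dimension $d$, even for the standard fair radii (Theorem 3).

The degree of $\mathrm{poly}(k)$ depends on $d$ and $\varepsilon$. The lower bound concerns doubling metrics with centers at data points, and does not cover continuous Euclidean space.

## Preliminaries

Let $P$ be a multiset of $n$ points in a metric space $(\mathcal X,\rho)$. Either $\mathcal X=\mathbb R^d$, or $\mathcal X$ consists of the data points and has doubling dimension $d$. Centers are chosen from $\mathcal X$. We write $B(v,s)$ for a closed ball and $\mathrm{cost}(P,C)=\sum_{p\in P}\rho(p,C)^z$. Here $z=2$ for $k$-means and $z=1$ for $k$-median. Arithmetic operations and distance evaluations take unit time.

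**Definition 1 (Fair Radius).** *The fair radius $\delta(p)$ is the least $s$ with $|B(p,s)\cap P|\ge n/k$. Given radii $r(p)\ge0$, a set $C$ is $\lambda$-fair if $\rho(p,C)\le\lambda r(p)$ for all $p$.*

Individual fairness is the case $r=\alpha\delta$ for a parameter $\alpha$. As in Cui, Feng, and Huang (2026), the radii are available to the algorithm, and a $1$-fair set of at most $k$ centers is assumed to exist. Let $\mathrm{OPT}$ be the least cost of such a set.

**Definition 2 (Bicriteria Approximation).** *A $(\beta,\lambda)$-bicriteria approximation is a $\lambda$-fair set of at most $k$ centers with cost at most $\beta\cdot\mathrm{OPT}$.*

We fix $d$ and a sufficiently small $\varepsilon>0$. Hidden constants may depend on both, except in expressions $O(\varepsilon)$, where they are absolute. We often use that an $s$-separated set of diameter $O(s)$ has $O(1)$ points. We also use two known results.

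**Lemma 1** (Friggstad, Rezapour, and Salavatipour 2019). *Consider $N$ points of a doubling metric, among them weighted clients, candidates, and centers that are already open. For any $j$, one can add at most $j$ candidates so as to minimize the cost within a factor $1+\varepsilon$, in $\mathrm{poly}(N)$ time.*

Their algorithm is multi-swap local search. Open centers are modeled as candidates carrying very heavy clients. The number of swaps is $\mathrm{poly}(N)$ if the search starts from a $3^zN$-approximation. Such a start is obtained by approximately minimizing the largest term of the cost, which is a priority supplier problem (Bajpai et al. 2021).

**Lemma 2** (Assouad 1983). *There are $m,\theta$, depending only on $d$, such that every $N$-point set $V\subseteq\mathcal X$ has a map $\psi:V\to\mathbb R^m$ with*
$$\sqrt{\rho(u,v)}\le\|\psi(u)-\psi(v)\|_\infty\le\theta\sqrt{\rho(u,v)}.$$

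The map is an explicit sum over scales. Only the $O(N^2)$ scales near an interpoint distance are needed, so it is computable in $\mathrm{poly}(N)$ time.

## Approximation Scheme via Symmetric Stitching

In this section we solve a *weighted instance* in polynomial time. It consists of $N$ points $V$, all allowed as centers, with weights $\omega\ge0$, not all zero, and radii $r\in(0,\infty]$, not all infinite. Balls are taken in $V$ and costs are weighted. We are given $U>0$ such that some $1$-fair set $O$ with $|O|\le k$ has $\mathrm{cost}(O)\le U$.

Define the *scale* of a point by
$$h(v)=\min_{p\in V}\{\rho(v,p)+r(p)\}.$$
The function $h$ is positive and $1$-Lipschitz, and $\rho(v,O)\le h(v)\le r(v)$. Define also
$$\mathcal N(v)=\{u\in B(v,2h(v)):h(u)\ge\varepsilon h(v)\}.$$
Two points are *linked* if one lies in the set $\mathcal N$ of the other. There is $K=K(\varepsilon)$ such that every point within four links of $v$ lies in $B(v,Kh(v))$ and has scale within a factor $K$ of $h(v)$.

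Call $v$ *shielded* if some $u\in B(v,(1+\varepsilon)h(v))$ has $h(u)<\varepsilon h(v)$. A shielded point will be served through $u$. For an unshielded point, $B(v,(1+\varepsilon)h(v))\subseteq\mathcal N(v)$.

Algorithm 1 lists the steps, which we describe in turn.

---
**Algorithm 1: Fair Patch Scheme**

1. Draw a random partition of $V$ into patches.
2. For each candidate set $F$ of Lemma 4:
   1. List polynomially many configurations for each patch.
   2. For each guess of the expensive configurations, solve the linear program and select one configuration per patch.
   3. Stitch the selected configurations with Algorithm 2.
3. Return the cheapest solution found.

---

### Patches and Walls

We use shifted grids (Hochbaum and Maass 1985), one for each range of scales. Fix a small constant $\pi>0$, then a large integer $\Lambda$, and then a large constant $\Gamma$. Each is chosen in terms of $d$, $\varepsilon$ and the preceding ones.

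Draw $\xi$ uniformly from $[0,1)$ and put $\sigma_\ell=\Lambda^{\ell+\xi}$. *Layer $\ell$* consists of the points with $\sigma_{\ell-1}^2<h(v)\le\sigma_\ell^2$. *Grid $\ell$* consists of the hyperplanes $x_i\in s_\ell+\Gamma\sigma_\ell\mathbb Z$ in $\mathbb R^m$, for $i\le m$.

We draw the shifts of the nonempty layers in increasing order. The shift $s_\ell$ is uniform in $[0,\Gamma\sigma_\ell)$, conditioned on the following requirement for each nonempty layer $j$ with $\ell-m\le j<\ell$:
$$\text{parallel hyperplanes of grids $j$ and $\ell$ are more than $\sigma_{j+m+2}$ apart.}\tag{1}$$
The spacing of grid $\ell$ is a multiple of that of grid $j$. Hence (1) excludes at most a fraction $2m\Lambda^{m+2}/\Gamma\le1/2$ of the shifts.

A *patch* is a nonempty set consisting of all points of layer $\ell$ that $\psi$ maps into one cell of grid $\ell$. A point $v$ of layer $\ell$ is *marked* if

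- $h(v)/\sigma_j^2\in[\varepsilon,1/\varepsilon]$ for some $j$, or
- $\psi(v)$ is within $2\theta\sqrt{h(v)}$ of a hyperplane of grid $\ell$.

The *wall* $W_i$ is the set of points within $i$ links of a marked point. Let $V_{<\ell}$ be the union of the layers below $\ell$. An unmarked point $v$ in a patch $\Pi$ of layer $\ell$ satisfies
$$B(v,2h(v))\subseteq\Pi\cup V_{<\ell},\qquad h<\varepsilon h(v)\text{ on }V_{<\ell},\qquad \mathcal N(v)\subseteq\Pi.\tag{2}$$

For each $b>0$, use a $b/2$-net to fix a partition of $V$ into sets of diameter at most $b$. Color these sets with $\chi$ colors so that distinct sets of one color are more than $4b$ apart. The number $\chi$ depends only on $d$. This gives every point a *$b$-color*. Put $L=20\chi/\varepsilon$.

For a marked point $v$, consider sequences of marked points that start at $v$, stay in $B(v,Lh(v))$, and move at most four links per step. Let $\mathrm{Dep}(v)\subseteq W_2$ consist of all points within two links of a point on such a sequence.

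A patch $\Pi$ *watches* the points of $\Pi\cap W_2$. It also watches $\mathrm{Dep}(v)$ for every marked $v$ with $\mathcal N(v)\cap\Pi\ne\emptyset$. Its *window* $\Pi^+\subseteq W_3$ is the union of $\mathcal N(u)$ over the points $u$ that it watches. Two patches *interact* if both watch points of the same set $\mathrm{Dep}(v)$.

**Lemma 3.** *The partition has the following properties.*

1. *$\Pr[v\in W_4]\le\pi$ for every $v$.*
2. *Each point is watched by at most $M=(m+6)2^m$ patches.*
3. *For a patch $\Pi$ of layer $\ell$, the set $\Pi\cup\Pi^+$ has diameter $O(\sigma_\ell^2)$ and scales $\Theta(\sigma_\ell^2)$. Moreover, $\Pi$ interacts with $O(1)$ patches.*

*Proof.* The probability that $h(v)/\sigma_j^2\in[\varepsilon/K,K/\varepsilon]$ for some $j$ is at most $\log(K/\varepsilon)/\log\Lambda$. Otherwise, all points within four links of $v$ lie in its layer $\ell$, and none is marked by the first rule. Then $v\in W_4$ forces $\psi(v)$ to be within $3\theta\sqrt K\sigma_\ell$ of grid $\ell$. This has probability at most $12m\theta\sqrt K/\Gamma$, which proves (1) of the lemma.

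Let $v$ be marked and in layer $\ell$. We claim that $\mathrm{Dep}(v)$ lies in layers $\ell-m-2,\dots,\ell+1$. The upper bound holds because its scales are at most $K(L+1)h(v)$.

For the lower bound, suppose that a defining sequence reaches a layer below $\ell-m-1$. Scales change by a factor of at most $K<\varepsilon^2\Lambda^2$ per step. So in each of the layers $\ell-1,\dots,\ell-m-1$, the sequence visits a point marked only by the second rule. Each of these $m+1$ grids thus has a hyperplane within $(2+\sqrt L)\theta\sigma_\ell\le\sigma_{\ell+1}/2$ of $\psi(v)$. Two of the hyperplanes are parallel, contradicting requirement (1). Two further links descend by at most one layer, and the claim follows.

Consequently, a patch watching a point $u$ of layer $i$ has its layer $j$ in $[i-2,i+m+3]$. Its grid cell is within $\sigma_{j+2}<\Gamma\sigma_j/2$ of $\psi(u)$. There are at most $2^m$ such cells per layer, which proves (2) of the lemma.

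The same bounds and Lemma 2 give the diameter and scale estimates in (3). Interacting patches lie $O(m)$ layers and $O(1)$ grid cells apart, which bounds their number. ∎

Note that $M$ does not depend on $\pi$.

### Thinning the Wall

Very heavy points may force $O$ to have many centers in one window. We show that all but $O(1)$ of them can be prescribed. The proof uses the radii of Mettu and Plaxton (2003). It pays for prescribed centers by deleting cheap ones, an idea also used by Cohen-Addad, Feldmann, and Saulpic (2021).

**Lemma 4.** *In polynomial time one can compute $O(\log k)$ sets such that, with probability at least $0.9$, one of them, $F$, is contained in a set $O'$ with these properties.*

1. *$|O'|\le k$, and $\rho(v,O')\le(1+\varepsilon/2)h(v)$ for all $v$.*
2. *$\mathrm{cost}(O')\le\mathrm{cost}(O)+O(\varepsilon)U$, and $\mathrm{cost}(W_2,O')\le\varepsilon U/M$.*
3. *Each window contains $O(1)$ points of $O'\setminus F$.*

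*Proof.* Let $\eta$ be a small absolute multiple of $\varepsilon$. For a price $\mu>0$, put
$$R_\mu(v)=\min\{s:s^z\omega(B(v,s))\ge\mu\},\qquad R(v)=\min\{R_\mu(v),\eta h(v)\}.$$
Scan $V$ by nondecreasing $R$. Make $v$ a *hub* if its distance to all earlier hubs exceeds $15R(v)$. Every $v$ is then within $15R(v)$ of a hub, and distinct hubs $a,a'$ are more than $15\max\{R(a),R(a')\}$ apart. A hub is *tight* if $R(a)=R_\mu(a)$.

Group the centers of a solution by nearest hub, breaking ties in a fixed way. In each group, the center closest to the hub is the *keeper*, and the others are *spare*. A spare center $o$ is within $30R(o)$ of its keeper.

Let $c(o)$ be the cost of the cluster of $o$. We use the following fact, in which the constant is absolute:
$$\text{serving the cluster of $o$ from a point of $B(o,30R(o))$ costs $O(\mu+c(o))$.}\tag{3}$$
Indeed, the points within $R(o)/2$ of $o$ have weight less than $\mu/(R(o)/2)^z$. For every other point, the distance grows by a factor of at most $61$.

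*Choosing the price.* Let $j\ge0$ be least such that $O$ has at most $2^j$ spare centers at price $\mu=U/2^j$. Then $j\le\lceil\log_2k\rceil$, and the algorithm tries every value.

If $j\ge1$, more than $2^{j-1}$ centers are spare at price $2\mu$. Delete the $\lfloor\varepsilon2^j\rfloor$ of them with smallest $c(o)$. By (3), the cost grows by $O(\varepsilon)U$. If $j=0$, delete nothing. Call the result $O_1$. It does not depend on the partition.

From now on the price is $\mu$. Deleting a center cannot increase the number of spare centers, so $O_1$ has at most $2^j$ of them.

*A comparison solution.* A tight hub $a$ is *missed* if $O_1\cap B(a,2R(a))=\emptyset$. The ball $B(a,R(a))$ then costs at least $\mu$. These balls are disjoint, so $O(2^j)$ hubs are missed.

Let $a^*=a$ if $a$ is missed. Otherwise let $a^*$ be the keeper of $a$, if there is one. For a point $p$ served in $O_1$ by the group of $a$, put $e(p)=\rho(p,a^*)$. Only spare centers and keepers of missed hubs are replaced in this assignment. There are $O(2^j)$ of these, so (3) gives
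$$\sum_p\omega(p)e(p)^z=O(U).$$

*The modification.* For a tight hub $a$, let $f_a\in B(a,2R(a))$ minimize $\mathrm{cost}(B(a,4R(a)),f_a)$. Put
$$F=\{f_a:a\in W_4\text{ is a tight hub}\}.$$
Obtain $O'$ from $O_1$ by treating each hub $a\in W_4$ as follows. If $a$ is tight, replace its possibly empty group by $f_a$. Otherwise, delete the spare centers of its group.

We bound the new cost of the points that were served by the group of $a$.

- If $a$ is not tight, such a point $p$ has distance at most $e(p)$.
- If $a$ is tight and $p\notin B(a,4R(a))$, then $e(p)\ge2R(a)$, because $a^*\in B(a,2R(a))$. Hence $\rho(p,f_a)\le3e(p)$.
- If $a$ is tight, the whole ball $B(a,4R(a))$ pays at most $\mathrm{cost}(B(a,4R(a)),a^*)$. Every $p$ in this ball has $\rho(p,a^*)\le2e(p)$. This is because $\rho(p,a^*)\le6R(a)$, while a point whose nearest hub is not $a$ lies more than $7.5R(a)$ from $a$.

The balls $B(a,4R(a))$ are disjoint. So there are numbers $x_a$, independent of the partition and of total $O(U)$, such that the new cost of all affected points is at most $\sum_{a\in W_4}x_a$.

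By Lemma 3, this sum and $\mathrm{cost}(W_2,O_1)$ have expectation $O(\pi U)$. The number of missed hubs in $W_4$ has expectation $O(\pi2^j)$. For small $\pi$, Markov's inequality shows that with probability at least $0.9$, property 2 holds and at most $\varepsilon2^j$ missed hubs lie in $W_4$. Only missed hubs add centers, and their number is an integer, so $|O'|\le k$.

In both modifications, a deleted center $o$ has a replacement within $O(\eta)h(o)$. This proves property 1.

Finally, a center of $O'\setminus F$ in $W_3$ is linked to its hub. It is therefore the keeper of a hub that is not tight. Such hubs are separated by $15\eta$ times their scale, so Lemma 3(3) gives property 3. ∎

### The Configuration Program

A *configuration* of a patch $\Pi$ in layer $\ell$ is a set $Y\subseteq\Pi\cup\Pi^+$ such that $\rho(v,Y)\le(1+\varepsilon)h(v)$ for every unshielded $v$ that lies in $\Pi$ or is watched by $\Pi$. Its *size* is $|Y\cap\Pi|$. Its *value* is
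$$\mathrm{val}(Y)=\sum_{v\in\Pi\setminus W_2}\omega(v)\,\rho\big(v,(Y\cap\Pi)\cup V_{<\ell}\big)^z+9\sum_{v\text{ watched by }\Pi}\omega(v)\min\{\rho(v,Y\cap\mathcal N(v)),h(v)\}^z .$$

**Lemma 5.** *Given $F$ as in Lemma 4, one can list $\mathrm{poly}(N)$ configurations per patch in polynomial time. The lists contain configurations $Y^*_\Pi$ with $Y_\Pi^*\cap\Pi^+=O'\cap\Pi^+$, total size at most $k$, and total value at most $\mathrm{cost}(O)+O(\varepsilon)U$.*

*Proof.* Enumerate three objects:

- the set $(O'\setminus F)\cap\Pi^+$;
- an $(\varepsilon\sigma_{\ell-1}^2/2)$-net of $O'\cap(\Pi\setminus\Pi^+)$;
- the number of remaining centers of $O'$ in $\Pi\setminus\Pi^+$.

The two sets have $O(1)$ points by Lemmas 3 and 4. Open them together with $F\cap\Pi^+$. Use Lemma 1 to add the remaining centers from $\Pi\setminus\Pi^+$, approximately minimizing the first sum in $\mathrm{val}$. Keep the result if it is a configuration.

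Consider the correct guess. An unshielded watched point keeps its nearest center of $O'$, which lies in the window. By (2), an unshielded point $v\in\Pi\setminus W_2$ has its nearest center in $\Pi$. That center is retained or lies within $\varepsilon h(v)/2$ of the net. So the result is a configuration, of size at most $|O'\cap\Pi|$.

By (2), the first sum is at most $(1+\varepsilon)\mathrm{cost}(\Pi\setminus W_2,O')$. For a watched point $v$, either its nearest center of $O'$ lies in $\mathcal N(v)$, or that center has scale below $\varepsilon h(v)$. In the latter case $\rho(v,O')\ge(1-\varepsilon)h(v)$. Hence the second sums total at most $10M\cdot\mathrm{cost}(W_2,O')\le10\varepsilon U$. ∎

Color the patches with $\kappa=O(1)$ colors so that interacting patches receive different colors. Only $O(\kappa/\varepsilon)$ of the configurations $Y^*_\Pi$ have value above $\varepsilon U/\kappa$. We guess and fix these. From all other lists we delete the configurations with value above $\varepsilon U/\kappa$.

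We then solve a linear program for one probability distribution on each list. Write $Y_\Pi$ for the random configuration of $\Pi$. The program minimizes $\sum_\Pi\mathbb E\,\mathrm{val}(Y_\Pi)$ subject to
$$\sum_\Pi\mathbb E|Y_\Pi\cap\Pi|\le k,\tag{4}$$
$$Y_\Pi\cap\Pi^+\cap\Pi'^+\ \text{ and }\ Y_{\Pi'}\cap\Pi^+\cap\Pi'^+\ \text{ have the same law, for all }\Pi,\Pi'.\tag{5}$$
The program has polynomial size, and the configurations $Y^*_\Pi$ form a feasible solution. Rounding values up to multiples of $\varepsilon U/N$ keeps its coefficients small and adds at most $\varepsilon U$.

### Stitching

Algorithm 2 combines one configuration per patch into a single solution.

---
**Algorithm 2: Stitch**

1. Let $H=\bigcup_\Pi(Y_\Pi\cap\Pi)$.
2. For $v\in W_2$, let $D(v)$ be the maximum of $\rho(v,Y_\Pi\cap\mathcal N(v))$ over the patches watching $v$. If $D(v)>(1+\varepsilon)h(v)$, *discard* $v$.
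3. For each remaining $v\in W_2$, round $D(v)$ up to a power $b(v)$ of $1+\varepsilon$, leaving $0$ unchanged. Let $B_v=B(v,b(v))\cap\mathcal N(v)$.
4. Scan the remaining marked points by $b(v)$, then by $b(v)$-color, then by index. Make $v$ an *anchor* unless
   - (i) $B_v$ meets the ball of an earlier anchor, or
   - (ii) $B_v$ meets a ball $B_p$ such that $p$ is unmarked, $\sqrt2\,b(p)<b(v)$, and $B_p$ meets the ball of no earlier anchor.
5. Let $A$ be the set of anchors. Return $C=A\cup\big(H\setminus\bigcup_{a\in A}B_a\big)$.

---

**Lemma 6.** *For every choice of configurations, $\rho(v,C)\le(1+\sqrt2)(1+\varepsilon)^2h(v)$ for all $v$, and $\mathrm{cost}(C)\le(1+O(\varepsilon))\sum_\Pi\mathrm{val}(Y_\Pi)$.*

*Proof.* We first show that every $v\in W_2$ that is not discarded satisfies
$$\rho(v,C)\le(1+\sqrt2)\,b(v).\tag{6}$$

Suppose that $v$ is unmarked. Its own patch watches it and contains $B_v$, so $B_v$ contains a point of $H$. If no anchor ball meets $B_v$, that point survives. Otherwise, let $a$ be the first anchor whose ball meets $B_v$. Rule (ii) did not reject $a$, so $b(a)\le\sqrt2\,b(v)$. Thus $\rho(v,a)\le(1+\sqrt2)b(v)$.

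Suppose that $v$ is marked. If it is an anchor or is rejected by (i), then $\rho(v,C)\le2b(v)$. Assume that it is rejected by (ii) because of $p$. No later anchor ball meets $B_p$, since the first such anchor would also have been rejected because of $p$. So a point of $H\cap B_p$ survives, and $\rho(v,C)\le b(v)+2b(p)\le(1+\sqrt2)b(v)$. This proves (6).

*Fairness.* An unshielded point of $W_2$ is never discarded, so (6) applies to it. For $v\notin W_2$, no anchor ball meets $\mathcal N(v)$. If such a $v$ is unshielded, it therefore keeps a center within $(1+\varepsilon)h(v)$. For a shielded point $v$ with witness $u$, induction on the scale gives
$$\rho(v,C)\le\rho(v,u)+3h(u)\le(1+4\varepsilon)h(v).$$

*Cost.* The bounds above give $\rho(v,C)\le3\min\{D(v),h(v)\}$ for all $v\in W_2$. So the second sums in $\mathrm{val}$ pay for $W_2$.

Let $v\in\Pi\setminus W_2$, and let $u$ be its nearest point in $(Y_\Pi\cap\Pi)\cup V_{<\ell}$. If $u\in\mathcal N(v)$, then $u\in C$. If $h(u)<\varepsilon h(v)$, then $\rho(v,u)\ge(1-\varepsilon)h(v)$, and hence
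$$\rho(v,C)\le\rho(v,u)+3h(u)\le(1+4\varepsilon)\rho(v,u).$$
In the remaining case, $\rho(v,u)>2h(v)\ge\rho(v,C)$. ∎

It remains to count the centers. For a marked point $v$, put $T_v=1-|H\cap B_v|$ if $v$ is an anchor, and $T_v=0$ otherwise. Anchor balls are disjoint, so
$$|C|\le\Phi:=|H|+\sum_vT_v .$$

**Lemma 7.** *The quantity $T_v$ depends only on the $O(1)$ patches that watch points of $\mathrm{Dep}(v)$. If the configurations are drawn independently from distributions satisfying (4) and (5), then $\mathbb E\,\Phi\le k$.*

*Proof.* We can decide recursively whether a marked point $x$ is an anchor. We inspect the unmarked points within two links of $x$, and the marked points within four links and within distance $4b(x)$. We recurse on those marked points that precede $x$ in the scan.

Along a branch of this recursion, the pair (radius, color) never increases. Consecutive points with the same radius $b$ and the same color lie in one set of diameter at most $b$. So each pair contributes at most $5b$ to the displacement. Starting from $v$, every inspected marked point lies within distance
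$$5\chi\, b(v)\sum_{i\ge0}(1+\varepsilon)^{-i}\le Lh(v)$$
of $v$. Therefore the values of $D$ on $\mathrm{Dep}(v)$ determine whether $v$ is an anchor. Every patch meeting $\mathcal N(v)$ watches $\mathrm{Dep}(v)$, so the first claim follows from Lemma 3(3).

Let $\Pi_1,\dots,\Pi_q$ be the patches meeting $\mathcal N(v)$, and put $E=\bigcup_{u\in\mathrm{Dep}(v)}\mathcal N(u)$. All their windows contain $E$. By (5), the sets $Y_{\Pi_i}\cap E$ are identically distributed. They are independent of one another and of all other patches. For each $u\in\mathrm{Dep}(v)$, the value $D(u)$ is unchanged when these $q$ sets are permuted.

Fix $b$, and let $\mathcal E$ be the event that $v$ is an anchor and $b(v)=b$. This event is invariant under the same permutations. For $f\in\mathcal N(v)\cap\Pi_i$, it follows that
$$\Pr[\mathcal E,\ f\in H]=\Pr[\mathcal E,\ f\in Y_{\Pi_i}]=\Pr[\mathcal E,\ f\in Y_{\Pi_1}].$$
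Sum over $f\in B(v,b)\cap\mathcal N(v)$. On $\mathcal E$, this ball contains a point of $Y_{\Pi_1}$ by the definition of $D(v)$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|H\cap B_v|\big]\ge\Pr[\mathcal E].$$
Summing over $b$ gives $\mathbb E\,T_v\le0$, and (4) completes the proof. ∎

We now turn the bound in expectation into an exact one.

**Theorem 1.** *Algorithm 1 runs in $\mathrm{poly}(N)$ time. Every solution it produces has at most $k$ centers and is $(1+\sqrt2+O(\varepsilon))$-fair. With probability at least $0.9$, it returns one of cost at most $\mathrm{cost}(O)+O(\varepsilon)U$.*

*Proof.* Start from the product of the distributions given by the linear program, and process the $\kappa$ color classes of patches in turn. We maintain $\mathbb E\,\Phi\le k$, which holds initially by Lemma 7.

No term $T_v$ involves two patches of one class. So, with the other distributions held fixed, $\mathbb E\,\Phi$ is an affine function of the distributions in the current class. Its coefficients can be computed by enumeration, since each term involves $O(1)$ patches.

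Minimize the expected total value over the distributions of this class, subject only to $\mathbb E\,\Phi\le k$. The current distributions are feasible, so the expected value does not increase. In a basic optimal solution, at most one patch is still random. Give that patch the configuration in its support with the smallest conditional expectation of $\Phi$. The invariant is preserved, and the expected value grows by at most $\varepsilon U/\kappa$.

After the last class, all configurations are fixed and $|C|\le\Phi\le k$. The total value exceeds the optimum of the linear program by $O(\varepsilon)U$. Lemmas 4, 5 and 6 give the remaining claims. ∎

## Linear Time Compression Independent of Aspect Ratio

We now reduce the input to a weighted instance with $O(k\log n)$ points. As in the collaborative initialization of Cui, Feng, and Huang (2026), we combine a greedy set that captures fairness with a sampled set that captures cost. We surround both with nets, following Har-Peled and Mazumdar (2004). Let $O$ be an optimal solution for $P$.

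**Fairness constraints.** Repeatedly add to a set $Z$ a remaining point $q$ of least radius, and remove every $p$ with
$$\rho(p,q)+2r(q)\le(2+\varepsilon)r(p).$$
A removed point has $r(p)\ge r(q)$. Hence, for $\lambda\ge2$, a set that is $\lambda$-fair on $Z$ is $(\lambda+\varepsilon)$-fair on $P$.

Suppose that $q$ enters $Z$ before $p$, and that both have the same nearest center in $O$. Then
$$r(p)+r(q)\ge\rho(p,q)>(2+\varepsilon)r(p)-2r(q)\ge\varepsilon r(p).$$
So their radii are within a factor $3$, and the points are $\varepsilon r(p)$-separated. Each center of $O$ thus accounts for $O(1)$ points of $Z$. We get $|Z|=O(k)$ in $O(nk)$ time.

**Cost.** By $D^z$-sampling (Aggarwal, Deshpande, and Kannan 2009; Wei 2016), repeated a constant number of times, we find in $O(nk)$ time a set $S\subseteq P$ of $O(k)$ points. With probability at least $0.99$, $\mathrm{cost}(P,S)$ is at most an absolute constant times $\mathrm{OPT}$. Let $n_s$ be the number of points assigned to $s\in S$.

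**Estimating the optimum.** For $\gamma\ge0$, use the given radii on $Z$ and the radius $(\gamma/n_s)^{1/z}$ for $s\in S$. Run the greedy algorithm of Plesník (1987): scan these points by nondecreasing radius, and open a point if no open center is within twice its radius.

The opened points have disjoint balls. For $\gamma=\sum_sn_s\rho(s,O)^z=O(\mathrm{OPT})$, each of these balls contains a center of $O$. The output then has at most $k$ centers and weighted cost $O(k)\cdot\mathrm{OPT}$ on $S$.

The comparisons made by the greedy algorithm change at only $O(k^2)$ values of $\gamma$. So we can generate all its outputs in $\mathrm{poly}(k)$ time. Among those with at most $k$ centers, let $C_0$ be the cheapest on $S$. It is $(2+\varepsilon)$-fair, and $U_0=\mathrm{cost}(P,C_0)\le c_0k\cdot\mathrm{OPT}$ for an absolute constant $c_0$.

If $U_0\le\mathrm{OPT}$, then $C_0$ already has the required quality. We may therefore assume $U_0/(c_0k)\le\mathrm{OPT}<U_0$.

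**The weighted instance.** Put $u=(U_0/(c_0kn))^{1/z}$. Let $V$ consist of

- the set $Z$, and an $\varepsilon r(q)$-net of $B(q,r(q))$ for each $q\in Z$;
- for each $s\in S$ and each $i\ge0$ with $2^iu=O(U_0^{1/z})$, an $\varepsilon2^iu$-net of the points of $\mathcal X$ at distance in $(2^{i-1}u,2^iu]$ from $s$, where for $i=0$ we take the whole ball $B(s,u)$.

In $\mathbb R^d$ the nets are grids. In a finite metric we build them greedily, and for $s\in S$ we use only the points assigned to $s$. Thus $N=|V|=O(k\log n)$, and $V$ is found in $O(nk)$ time.

Move each $p\in P$ to a net point within $2\varepsilon\max\{u,\rho(p,S)\}$. This defines the weights. Give $q\in Z$ the radius $(1+\varepsilon)r(q)$, and give all other points infinite radius. Replace a zero radius by a tenth of the smallest distance in $V$, which still forces a center at that point.

**Theorem 2.** *For fixed $d$ and $\varepsilon>0$, a $(1+\varepsilon,\,1+\sqrt2+\varepsilon)$-bicriteria approximation for individually fair $k$-means or $k$-median can be computed with probability at least $0.8$ in $O(nk)+\mathrm{poly}(k)$ time.*

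*Proof.* The movements of the data points have $\ell_z$-norm $O(\varepsilon)\mathrm{OPT}^{1/z}$. By Minkowski's inequality, they change $\mathrm{cost}^{1/z}$ of any center set by at most this amount.

We may assume that every $o\in O$ serves some point, so $\rho(o,S)=O(U_0^{1/z})$. Move $o$ to its nearest point in $V$. It moves by at most $\varepsilon r(q)$ for every $q\in Z$ whose ball contains it, so the new set is $1$-fair for the weighted instance. For every point $p$ served by $o$, it also moves by at most $2\varepsilon(u+\rho(p,O)+\rho(p,S))$. Hence the new set has weighted cost $(1+O(\varepsilon))\mathrm{OPT}$.

Apply Theorem 1 for $O(\log k)$ geometrically spaced values of $U$, one of which lies in $[2\,\mathrm{OPT},4\,\mathrm{OPT}]$. Keep the output of least weighted cost, and return it or $C_0$, whichever is cheaper on $P$. Rescaling $\varepsilon$ gives the guarantees. The running time is $O(nk)+\mathrm{poly}(k\log n)=O(nk)+\mathrm{poly}(k)$. ∎

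## A Matching Lower Bound

We show that $1+\sqrt2$ cannot be improved, even if the cost ratio may grow with $n$. For randomized algorithms, ETH is understood in its randomized form.

We start from a standard consequence of sparsification (Impagliazzo, Paturi, and Zane 2001), quasi-linear PCPs (Dinur 2007), and the reduction of Papadimitriou and Yannakakis (1991). Write $\mathrm{vc}$ for the vertex cover number.

**Lemma 8.** *Under ETH there are constants $\Delta_0,c_1>0$ for which the following problem has no $2^{O(\nu^{0.9})}$-time algorithm. Given $\tau_0$ and a $\nu$-vertex graph $G_0$ with degrees in $[1,\Delta_0]$, distinguish $\mathrm{vc}(G_0)\le\tau_0$ from $\mathrm{vc}(G_0)\ge\tau_0+c_1\nu$.*

We may assume $\nu/(2\Delta_0)\le\tau_0\le\nu$.

**Placing the graph in a grid.** Fix a constant $D\ge3$ with $4^D\ge4\Delta_0+1$. Let $t$ be the least power of two with $t^D\ge\nu$. Identify the vertices with distinct points of $[t]^D$, and place vertex $x$ at $(x,x)\in[t]^{2D}$.

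Replace each edge $xy$ by a shortest lattice path from $(x,x)$ to $(x,y)$, followed by one from $(x,y)$ to $(y,y)$. Repeat one lattice point if necessary, so that the path has an even number of inner vertices. Call the subdivided graph $G$ and its placement $\varphi$.

Adjacent vertices of $G$ are placed at distance at most $1$. A lattice point $(x,y)$ is used only by edges incident to $x$ or $y$, so it carries at most $4\Delta_0+1$ vertices. Inserting two vertices into an edge increases $\mathrm{vc}$ by exactly one. We obtain a threshold $\tau$ with $\Omega(t^D)\le\tau\le O(t\nu)$, and the two cases become
$$\mathrm{vc}(G)\le\tau\qquad\text{and}\qquad\mathrm{vc}(G)\ge(1+\Omega(1/t))\,\tau .$$

**Slots and tests.** *Slots* are dyadic subcubes of $[0,1]^{2D}$. A *test* has a parent slot and one or two target slots of half the side length. The unit cube is the *root* of generation $0$. Put $g=t^2$. For each root of generation less than $g$, with side $s$, we create the following *block*.

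- All dyadic subcubes of the root with side at least $s/t$ are slots. Those of side $s/t$ are the *leaves*, indexed by $[t]^{2D}$.
- For each of these slots that is not a leaf, and each of its dyadic children, there is a test with that parent and that single target.
- For each vertex $v$ of $G$, choose a distinct dyadic child $Q_v$ of the leaf $\varphi(v)$. These cubes are slots, and are roots of the next generation.
- For each ordered pair $(v,v')$ of adjacent vertices, there is an *edge test* with the leaf $\varphi(v)$ as parent and with targets $Q_v,Q_{v'}$.

**The instance.** We take the shortest-path metric of the following graph.

- A slot $Q$ of side $s$ is a path $\mathrm{off}_Q-\mathrm{mid}_Q-\mathrm{on}_Q$ with edges of length $s$. The unit cube has only its off point.
- A test whose parent has side $s$ is a point joined, by edges of length $s/\sqrt2$, to the off point of its parent and to the on points of its targets.

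Let $k$ be the number of slots, and let $y$ be the total number of mid points and tests. Mid points and tests have multiplicity $1$, on points have multiplicity $2y$, and off points have multiplicity $w=8ky$. Add one *remote* point of multiplicity $y$, at distance $n$ from all others. Then $n=k(w+2y)$ and $\log n=O(t^2\log t)$. We take $r=\delta$.

A ball reaches $n/k=w+2y$ points if it contains an off point and an on point. It falls short if it contains no off point, or only one off point together with mid points and tests. For a slot $Q$ of side $s$, this gives:

| Point | Fair radius |
|---|---|
| $\mathrm{mid}_Q$ | $s$ |
| $\mathrm{on}_Q$ | $2s$ |
| test with parent $Q$ | $s/\sqrt2$ |
| $\mathrm{off}_Q$ | $\sqrt2\,s$ if $Q$ is the parent of a test, and $2s$ otherwise |

**Lemma 9.** *The metric has doubling dimension $O(D)$, with an absolute constant.*

*Proof.* The remote point needs at most one extra ball, so we ignore it. Associate each point with its slot, and each test with its parent. The endpoints of an edge of length $s$ have cubes whose centers are $O(s)$ apart in $\ell_\infty$.

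Every slot except the unit cube is the target of a test whose parent is its dyadic parent. So all points associated with subcubes of a slot $Q$ of side $s$ lie within $6s$ of $\mathrm{off}_Q$.

Consider a ball of radius $R$ with more than one point. It contains no point whose cube has side above $2R$, because all edges at such a point are longer than $R$. It meets $2^{O(D)}$ slots with side in $[R/100,2R]$, each carrying $2^{O(D)}$ points. Its remaining points lie under $2^{O(D)}$ slots of side at most $R/50$, and each such family fits in a ball of radius $R/2$. ∎

**Lemma 10.** *Let $t$ be large and $\lambda<1+\sqrt2$.*

1. *If $\mathrm{vc}(G)\le\tau$, then $\mathrm{OPT}\le17t^{2D}\,w\,(\tau/(2t)^z)^g$.*
2. *Every $\lambda$-fair set of at most $k$ centers costs at least $w\,(\mathrm{vc}(G)/(2t)^z)^g$.*

*Proof.* (1) Fix a vertex cover of size at most $\tau$. Activate the unit cube. In the block of an active root, activate all slots down to the leaves, and activate $Q_v$ for each $v$ in the cover. Open the remote point. For every slot except the unit cube, open its on point if the slot is active, and its off point otherwise. This uses $k$ centers.

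Each test has an inactive parent or an active target. With the table, this shows that the solution is $1$-fair. The same construction works for any cover, so the instance is always feasible.

Points other than off points cost at most $w$ in total. Generation $i$ has at most $\tau^i$ active roots, each of side $(2t)^{-i}$. Each accounts for at most $2t^{2D}$ active slots, whose off points cost at most $4w(2t)^{-iz}$ each. Since $\tau/(2t)^z\ge2$, summing over $i\le g$ gives the bound.

(2) If the remote point is not open, the cost is at least $n$, which exceeds the claimed bound. Assume that it is open.

Let $Q$ be a slot of side $s$ other than the unit cube. The points at distance less than $(1+\sqrt2)s$ from $\mathrm{mid}_Q$ are the three points of $Q$ and the tests with parent $Q$. These $k-1$ sets are disjoint, and each must contain a center. So each contains exactly one, and there are no other centers.

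Call $Q$ *active* if no center is at $\mathrm{off}_Q$ or at a test with parent $Q$. The unit cube is active. So is every slot whose on point or mid point is open.

Let $q$ be a test. The mid point of its parent and the off points of its targets are at distance exactly $(1+\sqrt2)\delta(q)$ from $q$. The closer points are:

- the off point of its parent, and the tests with that parent;
- the on points and mid points of its targets;
- the tests that share a target with $q$.

A single-target test shares its target with no other test. By induction, all leaves in the block of an active root are therefore active. Hence no edge test of this block is a center. Each edge test must then have an active target, so the vertices $v$ with $Q_v$ active form a vertex cover of $G$.

It follows that at least $\mathrm{vc}(G)^g$ roots of generation $g$ are active. The off point of each has multiplicity $w$ and is at distance at least $(2t)^{-g}$ from every center. ∎

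**Theorem 3.** *Assume ETH. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$ and every $\lambda<1+\sqrt2$, no algorithm with running time $\exp(O((\log n)^{cd}))$ computes a $(2^{(\log n)^{1/3}},\lambda)$-bicriteria approximation in doubling dimension $d$. This holds for $k$-means and for $k$-median, with $r=\delta$.*

*Proof.* Choose $D=\Omega(d)$ according to Lemma 9. If $\mathrm{vc}(G)\ge(1+\Omega(1/t))\tau$, the lower bound of Lemma 10 exceeds its upper bound by a factor of
$$\frac{(1+\Omega(1/t))^{t^2}}{17t^{2D}}=2^{\Omega(t)}>2^{(\log n)^{1/3}}.$$
The cost of the algorithm's output therefore distinguishes the two cases of Lemma 8. Building the instance takes $\mathrm{poly}(n)$ time. A running time of $\exp(O((\log n)^{D/3}))$ is at most
$$\exp\big(O((t^2\log t)^{D/3})\big)\le2^{O(\nu^{0.7})},$$
which contradicts Lemma 8. ∎

For rational distances, replace $\sqrt2$ in the construction by a nearby rational $x$. The critical ratios become $1+x$ and $1+2/x$, and both still exceed $\lambda$.

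## Conclusion

In doubling metrics, $1+\sqrt2$ is the fairness threshold for efficient individually fair $k$-means and $k$-median. Above it, nearly optimal cost is achievable with at most $k$ centers in $O(nk)+\mathrm{poly}(k)$ time. Below it, ETH rules out even a constant cost ratio in polynomial time. The constants in our algorithm are large, and we make no claim about its practical speed. It remains open whether the freedom to place centers anywhere in $\mathbb R^d$ lowers the threshold.

## References

- Abbasi, F.; Banerjee, S.; Byrka, J.; Chalermsook, P.; Gadekar, A.; Khodamoradi, K.; Marx, D.; Sharma, R.; and Spoerhase, J. 2023. Parameterized approximation schemes for clustering with general norm objectives. In *FOCS*.
- Aggarwal, A.; Deshpande, A.; and Kannan, R. 2009. Adaptive sampling for $k$-means clustering. In *APPROX*.
- Assouad, P. 1983. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111.
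- Bajpai, T.; Chakrabarty, D.; Chekuri, C.; and Negahbani, M. 2021. Revisiting priority $k$-center: Fairness and outliers. In *ICALP*.
- Bateni, M.; Cohen-Addad, V.; Epasto, A.; and Lattanzi, S. 2024. A scalable algorithm for individually fair $k$-means clustering. In *AISTATS*.
- Cohen-Addad, V.; Feldmann, A. E.; and Saulpic, D. 2021. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 68(6).
- Cui, B.; Feng, Q.; and Huang, J. 2026. Linear time algorithms for individually fair $k$-means via multi-swap local search. In *AAAI*.
- Dabas, R.; Khuller, S.; and Maiti, M. 2026. Individually fair facility location. arXiv:2611.16138. The work of Wu, Feng, and Wang is reference [37] there.
- Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM*, 54(3).
- Friggstad, Z.; Rezapour, M.; and Salavatipour, M. R. 2019. Local search yields a PTAS for $k$-means in doubling metrics. *SIAM J. Comput.*, 48(2).
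- Har-Peled, S.; and Mazumdar, S. 2004. On coresets for $k$-means and $k$-median clustering. In *STOC*.
- Hochbaum, D. S.; and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1).
- Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4).
- Jung, C.; Kannan, S.; and Lutz, N. 2020. Service in your neighborhood: Fairness in center location. In *FORC*.
- Mahabadi, S.; and Vakilian, A. 2020. Individual fairness for $k$-clustering. In *ICML*.
- Mettu, R. R.; and Plaxton, C. G. 2003. The online median problem. *SIAM J. Comput.*, 32(3).
- Negahbani, M.; and Chakrabarty, D. 2021. Better algorithms for individually fair $k$-clustering. In *NeurIPS*.
- Papadimitriou, C. H.; and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3).
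- Plesník, J. 1987. A heuristic for the $p$-center problems in graphs. *Discrete Appl. Math.*, 17(3).
- Vakilian, A.; and Yalçıner, M. 2022. Improved approximation algorithms for individually fair clustering. In *AISTATS*.
- Wei, D. 2016. A constant-factor bi-criteria approximation guarantee for $k$-means++. In *NeurIPS*.
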